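# A Short Proof of the Max-Case Refinement Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Quantitative Information Flow, a system is safe in the max-case sense when none of its outputs, however unlikely, leaves the secret too exposed. Chatzikokolakis, Fernandes and Palamidessi proved that a finite channel is at least as safe as another, for every prior and every continuous quasi-convex vulnerability, exactly when their normalized matrices differ by a stochastic factor. Most of their proof is spent transporting convex coefficients from one prior to another. In this paper, we prove the full theorem without that step. If posteriors are left unnormalized, the prior multiplies the matrices on the right and the stochastic factor multiplies them on the left, so one factor serves all priors. The same viewpoint gives short proofs of the known relations between max-case, average-case and privacy-based refinement.

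**Keywords:** quantitative information flow; max-case refinement; differential privacy; convex cones

## 1. Introduction

Most systems that handle sensitive data reveal something about it, and a designer often has to decide whether one such system can take the place of another. Quantitative Information Flow (QIF) models a system as a channel from secrets to observations. It regards a replacement as safe when no adversary benefits from it, whatever her goal and prior knowledge.

If the adversary's success is averaged over observations, then $B$ can replace $A$ precisely when $B$ is a post-processing of $A$ [1–3]. An average, however, can conceal a rare observation that gives the secret away. The *max-case* approach [4] therefore looks at the most damaging observation, as differential privacy does [5].

Chatzikokolakis, Fernandes and Palamidessi [6,7] found the structural criterion for this setting. For a finite channel $C$, let $\tilde C$ be the matrix whose rows are the posteriors of $C$ under the uniform prior. Their central result ([6], Theorem 2), which we call the *max-case refinement theorem*, says that $B$ can replace $A$, for all priors and all continuous quasi-convex vulnerabilities, if and only if $R\tilde A=\tilde B$ for some stochastic matrix $R$.

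The difficulty is that this equation describes a single prior, while the guarantee concerns all of them. The following example shows both the problem and the way around it.

**Example 1.** *Consider two channels on the secrets $x_1,x_2$:*

$$
A=\begin{pmatrix}1/4&0&3/4\\0&1/4&3/4\end{pmatrix},\qquad
B=\begin{pmatrix}2/3&1/3\\1/3&2/3\end{pmatrix}.
$$

*Under the uniform prior, the first posterior of $B$ is a mixture of the first two posteriors of $A$:*

$$
(\tfrac23,\tfrac13)=\tfrac23\,(1,0)+\tfrac13\,(0,1).
$$

*Under a prior $(p,1-p)$ with $0<p<1$, the weights change to $\frac{2p}{1+p}$ and $\frac{1-p}{1+p}$. Suppose instead that we multiply each vector coordinatewise by the prior and do not normalize. Then the weights stay as they were, even for $p=0$ or $p=1$:*

$$
(\tfrac23p,\tfrac13(1-p))=\tfrac23\,(p,0)+\tfrac13\,(0,1-p).
$$

In this paper, we show that the whole argument can be carried out on such unnormalized vectors, because a bound on max-case vulnerability says only that they lie in a certain convex cone.

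### 1.1. Contribution

- We give a self-contained proof of the max-case refinement theorem in the generality of [6]: arbitrary finite channels, arbitrary priors, and all continuous quasi-convex vulnerabilities. It needs no change-of-prior theorem and computes no new coefficients.
- We recover the characterization of max-case refinement by convex hulls of posteriors ([6], Theorem 1). That result carries the original proof, whereas here it is a by-product.
- We derive the remaining relations between the refinement orders of [6] in a few lines each.

The statements are all due to [6]. Our contribution is the simpler proof that refinement implies the leakage guarantee. The converse was already short, and we keep its argument.

### 1.2. Related Work

The proof in [6] first shows that, under every prior, the posteriors of $B$ are convex combinations of those of $A$. Given coefficients $c^z_y$ for a full-support prior $\pi$, it defines coefficients

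$$
\hat c^z_y=c^z_y\,\frac{(\hat\pi A)_y}{(\pi A)_y}\,\frac{(\pi B)_z}{(\hat\pi B)_z}
\tag{1}
$$

for another prior $\hat\pi$. Two calculations, of twelve steps in total, check that these sum to one and produce the right posteriors. Quasi-convexity is then applied. We are not aware of another published proof of the theorem.

The same structural order appears in economics. Kim and Obara [8] call it *weighted garbling* and, for finite experiments, characterize it by inclusion of the convex hulls of posteriors ([8], Theorem 2). Xia [9] studies inclusion of the cones spanned by the columns of two experiments, and relates it to posteriors and to moral hazard problems. Such results offer other routes to the intermediate theorem of [6]. Our proof does not pass through that theorem.

The ideas that we combine are standard. Lin and Kifer [10] extract Bayesian privacy guarantees from a convex cone of likelihood vectors, using the fact that rescaling a likelihood does not change the posterior. Alonso and Câmara [11] use the fact that posteriors under different priors are related by a map that does not depend on the experiment. Passing to a cone is also a familiar way to see that linear-fractional maps preserve convex sets and quasi-convexity; see [12] (Sections 2.3.3 and 3.4.4) for these facts, and [13] for an application to Bayes' rule. None of these results is assumed below.

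### 1.3. Plan of the Paper

Section 2 fixes the definitions. Section 3 presents the theorem and the idea of its proof, Section 4 treats the other refinement orders, and Section 5 concludes. Proofs are collected at the end: Appendix A contains the entire proof of the main theorem, and Appendix B covers the remaining results.

## 2. Channels and Vulnerability

Let $\mathcal X$ be a finite nonempty set of secrets, and let $\mathbb D\mathcal X$ be the set of distributions on it, written as row vectors. A *channel* is a finite nonnegative matrix whose rows sum to one. The channels being compared have rows indexed by $\mathcal X$, and their sets of outputs may differ.

Under a prior $\pi\in\mathbb D\mathcal X$, a channel $C$ produces the output $y$ with probability $(\pi C)_y$. If this probability is positive, the *posterior* $\delta^y$ is given by

$$
\delta^y_x=\frac{\pi_xC_{x,y}}{(\pi C)_y}.
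$$

We write $\operatorname{supp}[\pi,C]$ for the set of these posteriors.

A function $V:\mathbb D\mathcal X\to\mathbb R_{\ge0}$ is *quasi-convex* if every sublevel set $\{\sigma\mid V(\sigma)\le t\}$ is convex. Let $\mathbb Q\mathcal X$ be the set of continuous quasi-convex functions of this type. The *max-case posterior vulnerability* is

$$
V^{\max}[\pi,C]:=\max\{V(\delta)\mid\delta\in\operatorname{supp}[\pi,C]\}.
$$

Finally, for each nonzero column $y$ of $C$, put

$$
\tilde C_{y,x}:=\frac{C_{x,y}}{\sum_{x'}C_{x',y}}.
$$

The rows of $\tilde C$ are exactly the posteriors of $C$ under the uniform prior $\pi^u$.

## 3. Max-Case Refinement

We recall the two orders of [6]. The first speaks about adversaries, the second only about matrices.

**Definition 1.** *We write $A\sqsubseteq^{\max}_{\mathbb Q}B$ if $V^{\max}[\pi,B]\le V^{\max}[\pi,A]$ for all $\pi\in\mathbb D\mathcal X$ and $V\in\mathbb Q\mathcal X$.*

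**Definition 2.** *We write $A\sqsubseteq^{\max}B$ if $R\tilde A=\tilde B$ for some channel $R$, that is, if each row of $\tilde B$ is a convex combination of the rows of $\tilde A$.*

To connect them, let $D_\pi$ be the diagonal matrix with diagonal $\pi$. For $S\subseteq\mathbb D\mathcal X$, let

$$
\operatorname{cone}S:=\{t\sigma\mid t\ge0,\ \sigma\in S\}.
$$

In this notation, Bayes' rule takes the following form.

**Lemma 1.** *Let $S\subseteq\mathbb D\mathcal X$ be nonempty and convex. Then $\operatorname{cone}S$ is closed under nonnegative linear combinations and, for every prior $\pi$ and channel $C$,*

$$
\operatorname{supp}[\pi,C]\subseteq S
\quad\text{iff}\quad
\text{all rows of }\tilde CD_\pi\text{ lie in }\operatorname{cone}S.
$$

An output that is impossible under $\pi$ gives a zero row, which belongs to the cone anyway. Priors without full support therefore need no further attention.

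We can now state the main theorem.

**Theorem 1** ([6], Theorem 2)**.** *For all finite channels $A,B$ on $\mathcal X$, we have $A\sqsubseteq^{\max}B$ if and only if $A\sqsubseteq^{\max}_{\mathbb Q}B$.*

The forward direction applies Lemma 1 to a sublevel set of $V$. The coefficients (1) and the two calculations that justify them are replaced by the associativity of matrix multiplication:

$$
\tilde BD_\pi=(R\tilde A)D_\pi=R(\tilde AD_\pi).
$$

Using a convex hull in place of the sublevel set gives the geometric description of the order. We write $\operatorname{ch}$ for convex hull.

**Corollary 1** ([6], Theorem 1)**.** *If $A\sqsubseteq^{\max}B$, then $\operatorname{supp}[\pi,B]\subseteq\operatorname{ch}\operatorname{supp}[\pi,A]$ for every prior $\pi$. Conversely, if this inclusion holds for one full-support prior, then $A\sqsubseteq^{\max}B$.*

## 4. Application: Comparing the Refinement Orders

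### 4.1. Average-Case Refinement

We write $A\sqsubseteq^{\mathrm{avg}}B$ if $B=AQ$ for some channel $Q$. Post-processing forms nonnegative combinations of columns, so it cannot leave a convex cone that contains them. This leads to the next result.

**Theorem 2** ([6], Theorem 3)**.** *For finite channels, $A\sqsubseteq^{\mathrm{avg}}B$ implies $A\sqsubseteq^{\max}B$. The converse fails already for two secrets.*

### 4.2. Privacy-Based Refinement

By a *metric* on $\mathcal X$ we mean a pseudometric with values in $[0,\infty]$. A channel $C$ is *$d$-private* [14] if each of its columns $v$ satisfies

$$
v_x\le e^{d(x,x')}v_{x'}\qquad\text{whenever }d(x,x')<\infty.
\tag{2}
$$

This is equivalent to $d_C\le d$, where $d_C$ is the metric

$$
d_C(x,x'):=\max_y\left|\ln\frac{C_{x,y}}{C_{x',y}}\right|.
$$

Here a term counts as $0$ if both entries vanish, and as $\infty$ if exactly one does. The best privacy parameter of $C$ is $\mathrm{Priv}_d(C):=\inf\{\varepsilon>0\mid d_C\le\varepsilon d\}$, with $\inf\emptyset=\infty$.

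**Definition 3.** *Following [6], we write*

- *$A\sqsubseteq^{\mathrm{prv}}B$ if $d_B\le d_A$;*
- *$A\sqsubseteq^{\mathrm{prv}}_dB$ if $\mathrm{Priv}_d(B)\le\mathrm{Priv}_d(A)$;*
- *$A\sqsubseteq^{\mathrm{prv}}_{\mathbb M}B$ if $A\sqsubseteq^{\mathrm{prv}}_dB$ for every metric $d$.*

**Theorem 3** ([6], Proposition 1 and Theorem 4)**.** *For finite channels $A,B$ and any metric $d$,*

$$
A\sqsubseteq^{\max}B
\ \Longrightarrow\ A\sqsubseteq^{\mathrm{prv}}B
\ \Longleftrightarrow\ A\sqsubseteq^{\mathrm{prv}}_{\mathbb M}B
\ \Longrightarrow\ A\sqsubseteq^{\mathrm{prv}}_dB.
$$

*The converse of the first implication fails for two secrets. The converse of the last fails for the discrete metric on three secrets.*

The proof of the first implication in [6] expresses $\mathrm{Priv}_d$ as a max-case capacity. For this purpose it is enough to observe that the constraints (2) are linear and homogeneous.

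## 5. Conclusions

We have reproved the max-case refinement theorem for finite channels without transporting coefficients between priors. A bound on max-case vulnerability confines the unnormalized posteriors to a convex cone, and the refinement witness combines these vectors in the same way under every prior. Similar convexity arguments place max-case refinement between the average-case and privacy-based orders.

## Appendix A. Proof of the Max-Case Refinement Theorem

**Proof of Lemma 1.** The cone is closed under nonnegative multiples by definition. It is closed under sums because, for $\sigma,\tau\in S$ and $s,t\ge0$ not both zero, the vector $(s\sigma+t\tau)/(s+t)$ belongs to $S$.

Row $y$ of $\tilde CD_\pi$ is a positive multiple of $(\pi_xC_{x,y})_x$. If $(\pi C)_y=0$, this row is zero and lies in the cone. Otherwise it normalizes to $\delta^y$, so it lies in the cone exactly when $\delta^y\in S$. □

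**Proof of Theorem 1.** Assume that $R\tilde A=\tilde B$ for a channel $R$, and fix $\pi\in\mathbb D\mathcal X$ and $V\in\mathbb Q\mathcal X$. The set

$$
S:=\{\sigma\in\mathbb D\mathcal X\mid V(\sigma)\le V^{\max}[\pi,A]\}
$$

is convex, and we have

$$
\begin{array}{cll}
&\operatorname{supp}[\pi,A]\subseteq S&\quad\text{definition of }S\\[2pt]
\Rightarrow&\text{the rows of }\tilde AD_\pi\text{ lie in }\operatorname{cone}S&\quad\text{Lemma 1}\\[2pt]
\Rightarrow&\text{the rows of }\tilde BD_\pi\text{ lie in }\operatorname{cone}S&\quad\tilde BD_\pi=R(\tilde AD_\pi)\text{ and }R\ge0\\[2pt]
\Rightarrow&\operatorname{supp}[\pi,B]\subseteq S&\quad\text{Lemma 1.}
\end{array}
\tag{A1}
$$

The last line says that $V^{\max}[\pi,B]\le V^{\max}[\pi,A]$.

Conversely, assume that $A\sqsubseteq^{\max}_{\mathbb Q}B$. Let $H$ be the convex hull of the rows of $\tilde A$, which is compact. As in [6], take

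$$
V(\sigma):=\min_{\eta\in H}\|\sigma-\eta\|_2.
$$

This function is nonnegative and 1-Lipschitz. For $t\ge0$, its sublevel set is $\mathbb D\mathcal X\cap(H+\{v\mid\|v\|_2\le t\})$, which is convex. Hence $V\in\mathbb Q\mathcal X$, and

$$
V^{\max}[\pi^u,B]\le V^{\max}[\pi^u,A]=0.
$$

Every row of $\tilde B$ therefore lies in $H$, which means that $A\sqsubseteq^{\max}B$. □

## Appendix B. Proofs of the Results about Posteriors and the Other Orders

**Proof of Corollary 1.** The chain (A1) is valid for any convex $S\subseteq\mathbb D\mathcal X$ containing $\operatorname{supp}[\pi,A]$. Taking $S=\operatorname{ch}\operatorname{supp}[\pi,A]$ proves the first claim.

Now let the inclusion hold for a full-support $\pi$. The rows of $\tilde AD_\pi$ and $\tilde BD_\pi$ are positive multiples of the respective posteriors, so $\tilde BD_\pi=R\tilde AD_\pi$ for some nonnegative matrix $R$. Since $D_\pi$ is invertible, $\tilde B=R\tilde A$. Writing $\mathbf 1$ for all-ones column vectors, we get $R\mathbf 1=R\tilde A\mathbf 1=\tilde B\mathbf 1=\mathbf 1$, so $R$ is a channel. □

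**Proof of Theorem 2.** Let $H$ be the convex hull of the rows of $\tilde A$. The columns of $A$, viewed as vectors indexed by $\mathcal X$, lie in $\operatorname{cone}H$. By Lemma 1, so do the columns of $B=AQ$. Normalizing the nonzero ones shows that the rows of $\tilde B$ lie in $H$.

For the failure of the converse, take the channels of Example 1. Both $(1,0)$ and $(0,1)$ are rows of $\tilde A$, so $A\sqsubseteq^{\max}B$. However, $B=AQ$ for a channel $Q$ would give

$$
\tfrac13=B_{1,1}-B_{2,1}=\tfrac14(Q_{1,1}-Q_{2,1})\le\tfrac14,
$$

a contradiction. □

**Proof of Theorem 3.** Assume that $A\sqsubseteq^{\max}B$, and consider the inequalities (2) for the metric $d_A$. They hold for the columns of $A$ and are preserved by nonnegative combinations. They therefore hold in turn for the rows of $\tilde A$, the rows of $\tilde B$, and the columns of $B$. Thus $d_B\le d_A$.

For the equivalence we argue as in [6]. If $d_B\le d_A$, then $d_A\le\varepsilon d$ implies $d_B\le\varepsilon d$, so $\mathrm{Priv}_d(B)\le\mathrm{Priv}_d(A)$ for every $d$. Conversely, $A\sqsubseteq^{\mathrm{prv}}_{\mathbb M}B$ gives $\mathrm{Priv}_{d_A}(B)\le\mathrm{Priv}_{d_A}(A)\le1$. Then $d_B\le\varepsilon d_A$ for all $\varepsilon>1$, and hence $d_B\le d_A$. The last implication holds by definition.

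To see that the first implication cannot be reversed, we use the example of [6]. Let $A$ have rows $(4/5,1/5)$ and $(2/5,3/5)$, and let $B$ have the same rows in the opposite order. Then $d_A=d_B$. The rows of $\tilde A$ have first coordinates $2/3$ and $1/4$, whereas one row of $\tilde B$ has first coordinate $3/4$. Hence $A\not\sqsubseteq^{\max}B$.

For the last implication, put $\mu=(2/3,1/3)$ and $\nu=(1/3,2/3)$. Let $A$ have rows $\mu,\mu,\nu$ and let $B$ have rows $\mu,\nu,\nu$. For the discrete metric $d$ we have $\mathrm{Priv}_d(A)=\mathrm{Priv}_d(B)=\ln2$, but $d_B(x_1,x_2)=\ln2>0=d_A(x_1,x_2)$. □
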